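# Real symmetric random matrices and vector spin glasses: condensation and the critical window

Claude

*Autonomous unpublished manuscript*

**Abstract**

The correlation matrix of the infinite-range spin glass with $N$ spins and a large number $m$ of components is determined at positive temperature, below and across the transition. For $T<1$ it condenses on $k(T)\asymp N^{2/5}$ modes, as predicted by Aspelmeier and Moore. The critical window has width $N^{-1/4}$, and its scaling functions are computed. The results hold for $N\le m\le\infty$ and i.i.d. couplings with all moments finite and vanishing first and third cumulants. For Gaussian couplings, $m\ge N^{2/5+\delta}$ suffices below the transition and $m\ge N^{3/4+\delta}$ in the window.

## 1. Introduction

Pastur's addition law [2] gives the spectrum of a Wigner matrix $H$ plus an independent diagonal matrix. Using bosonic replicas, Cicuta and Orland [1] found that it also applies to the Laplacian, whose diagonal consists of the row sums of $H$; a rigorous proof is in [3]. This raises the question of when the dependence of the diagonal on $H$ does matter, and what then replaces the law.

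A natural test is to fix the length of the replica vector at each site. This produces the spin glass with $m$-component spins. For $m\to\infty$ its correlation matrix $C$ solves
$$C=T(D-H)^{-1},\qquad C_{ii}=1,\qquad D_{ii}=T+\sum_jH_{ij}C_{ij},\tag{1.1}$$
with $D$ diagonal. Thus $D-H$ is a Laplacian whose row sums are weighted by its own inverse.

Treating $D$ as independent of $H$ makes it constant. One then obtains the spherical model, with a transition at $T=1$ and a single condensed mode. The limiting free energy found in this way is correct [4]. However, Hastings [5] predicted that the ground state spans about $N^{2/5}$ dimensions. Aspelmeier and Moore [6] predicted a generalized Bose–Einstein condensation into about $N^{2/5}$ modes below the transition; see also the simulations in [7].

We prove that, in relative Hilbert–Schmidt norm, **$C$ is given by the positive solution of the quadratic equation**
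$$TX^{-1}=t-H+\frac{2}{2-T}\,\frac XN,\tag{1.2}$$
where the scalar $t$ normalizes the trace. The last term accounts for the dependence of $D$ on $H$. The result is uniform for $T_0\le T\le1+N^{-1/5}$, with $T_0>0$ fixed. It holds for $m\ge N$ and i.i.d. centred couplings with all moments finite and zero third moment. Gaussian couplings allow smaller $m$. There are two consequences.

* For fixed $T<1$, a fraction $1-T$ of the trace of $C$ is carried, with an explicit profile, by
$$k(T)=\frac52\Big(\frac4{15\pi}\Big)^{2/5}\Big(\frac{2-2T}{2-T}\Big)^{3/5}N^{2/5}\tag{1.3}$$
modes.
* For $T=1+\tau N^{-1/4}$, the spin glass susceptibility divided by $N^{1/4}$ converges to an explicit deterministic function of $\tau$.

The exponent $1/4$ is the one suggested by the upper critical dimension $8$ of the $m=\infty$ model [8, 9]. The spherical model has instead a window of width $N^{-1/3}$, up to a logarithm [10].

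At $T=0$ and $m=\infty$ the model is the Max-Cut semidefinite program, whose value and rank are studied rigorously in [11, 12, 13]. The closest of these works is [13]. It pairs a resolvent-corrected trial matrix with a uniform converse bound, and the two halves of our Gaussian proof play the same roles. We claim nothing new at $T=0$. We know of no earlier proof of the condensation at positive temperature or of the critical scaling.

The argument has three steps.

1. Exact identities write the free energy as a quadratic term minus a relative entropy (Sect. 2).
2. Concentration on the orthogonal group shows that a matrix living near the spectral edge cannot have a flat diagonal (Sect. 3).
3. The entropy cost of flattening the diagonal is computed and gives the last term of (1.2). An exchange of entries then removes the Gaussian assumption (Sect. 4).

## 2. Exact representations

**Notation.** $H$ is a real symmetric $N\times N$ matrix with independent entries on and above the diagonal. The variables $\sqrt NH_{ij}$, $i<j$, have a fixed law with mean $0$, variance $1$, third moment $0$ and all moments finite. The variables $\sqrt NH_{ii}$ have a fixed centred law with all moments finite, and may vanish. In the Gaussian orthogonal ensemble (GOE) both laws are Gaussian and the second has variance $2$.

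We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $\langle A\rangle=N^{-1}\operatorname{tr}A$. Vectors indexed by sites are identified with diagonal matrices. The semicircle law on $[-2,2]$ is $\rho$.

**The model.** Let $ds$ be the uniform probability measure on $N$ unit vectors $s_i\in\mathbb R^m$, $m\ge2$. Put
$$F_m=\frac{2T}m\log\int\exp\Big(\frac m{2T}\sum_{i,j}H_{ij}\,s_i\cdot s_j\Big)ds.$$
Let $C_{ij}$ be the Gibbs average of $s_i\cdot s_j$. The susceptibility is $\chi_{SG}=N^{-1}\sum_{i,j}C_{ij}^2$.

Let $\mathcal E$ be the set of positive definite matrices with unit diagonal. The strictly concave function
$$\mathcal F(X)=\operatorname{tr}HX+T\log\det X$$
has a unique maximizer $X_*$ on $\mathcal E$. The matrix $D=H+TX_*^{-1}$ is diagonal, so $X_*$ solves (1.1). For $m=\infty$ we set $F_\infty=\mathcal F(X_*)$ and $C=X_*$. The next lemma justifies this definition. It combines a log-determinant entropy bound, as in [14], with Gaussian rounding, as in [15, 11].

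**Lemma 1.** *There is $\alpha\in[1-1/m,1)$ such that $C'=\alpha C+(1-\alpha)I$ satisfies*
$$|F_m-F_\infty|\le\frac{2N\|H\|}m,\qquad \mathcal F(C')\ge F_\infty-\frac{4N\|H\|}m.$$

*Proof.* For $X\in\mathcal E$, let $\gamma_X$ be the centred Gaussian law of $(\phi_i)\in(\mathbb R^m)^N$ with covariance $X\otimes I/m$. Put $\alpha=(\mathbb E|\phi_1|)^2$. The Gaussian Poincaré inequality gives $1-\alpha\le1/m$. We use the Gibbs variational principle in both directions.

Multiply the Gibbs-distributed spins by independent radii distributed as $|\phi_1|$. The resulting law $\nu$ has second moment matrix $C'$. Its relative entropy with respect to $\gamma_I$ equals that of the Gibbs measure with respect to $ds$. This entropy is at least
$$\mathbb E_\nu\log\frac{d\gamma_{C'}}{d\gamma_I}=-\frac m2\log\det C'.$$
Hence $F_m\le\operatorname{tr}HC+T\log\det C'\le\mathcal F(C')+2N\|H\|/m$.

Conversely, draw $\phi$ from $\gamma_{X_*}$ and put $s_i=\phi_i/|\phi_i|$. By data processing, the law of $s$ has relative entropy at most $-\frac m2\log\det X_*$. The vector $s_i-\sqrt\alpha\,\phi_i$ is uncorrelated with all the $\phi_j$. So the matrix $\mathbb E\,s_i\cdot s_j$ is $\alpha X_*$ plus a positive semidefinite matrix of trace $(1-\alpha)N$. This gives $F_m\ge F_\infty-2N\|H\|/m$. ∎

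**The comparison matrix.** For $0<T<2$ define
$$\kappa=\frac2{2-T},\qquad \varphi(v)=\frac N{2\kappa}\Big(v+\sqrt{v^2+4\kappa T/N}\Big),\qquad \psi(v)=v\varphi+T\log\varphi-\frac{\kappa\varphi^2}{2N}.$$
Then $T/\varphi=\kappa\varphi/N-v$ and $\psi'=\varphi$. Define the deterministic numbers $t,\chi,f$ by
$$\int\varphi(\lambda-t)\,d\rho=1,\qquad \chi=\int\varphi(\lambda-t)^2d\rho,\qquad f=t+\int\psi(\lambda-t)\,d\rho.\tag{2.1}$$
The solution of (1.2) is $X_0=\varphi(H-t)$. We always write $Y=X/N$, with the same subscripts, and we put
$$L_0=TX_0^{-1}=t-H+\kappa Y_0,\qquad F_0=Nt+\operatorname{tr}\psi(H-t).$$
For positive definite $X$ and $L$ let
$$\mathcal D(X|L)=\frac1N\big[\operatorname{tr}LX-T\log\det(LX/T)-TN\big]\ge0.$$
Substituting $H=t+\kappa Y_0-L_0$ gives, for $X\in\mathcal E$,
$$\Psi(X):=\frac{\mathcal F(X)-F_0}N=\kappa\operatorname{tr}Y_0Y-\frac\kappa2\|Y_0\|_2^2-\mathcal D(X|L_0).\tag{2.2}$$
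We shall show that the constraint $X_{ii}=1$ forces $\mathcal D(X|L_0)$ to be at least about $\frac\kappa2\|Y\|_2^2$. This completes the square in (2.2).

**Adding a diagonal field.** Let $P$ be a spectral projector of $H$ and $Q=1-P$. Let $y$ be a traceless diagonal matrix such that $Q(L_0+y)Q$ is positive definite on the range of $Q$. Call $g_y$ its inverse there, extended by zero, and put $g=g_0=QX_0/T$. Define
$$L_y=L_0+y-PyP+Pyg_yyP.$$

**Lemma 2.** *$L_y$ is positive definite, and*
$$X_y:=TL_y^{-1}=(1-g_yy)PX_0(1-yg_y)+Tg_y.\tag{2.3}$$
*In particular $PX_yP=PX_0$. For every $X\in\mathcal E$,*
$$\mathcal D(X|L_0)=\mathcal D(X|L_y)+\operatorname{tr}(yPYP)-\operatorname{tr}(yg_yyPYP)+\frac TN\log\det(1+g^{1/2}yg^{1/2}).\tag{2.4}$$

*Proof.* The Schur complement of the $Q$ block of $L_y$ is $PL_0$. This gives positivity, formula (2.3), and $\det L_y/\det L_0=\det(1+g^{1/2}yg^{1/2})$. Subtract the two expressions for $\mathcal D$ and use $\operatorname{tr}yX=\operatorname{tr}y=0$. ∎

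## 3. Hilbert–Schmidt estimates

From now on $T_0\le T\le1+N^{-1/5}$ and $N$ is large, so $1\le\kappa\le3$. The letter $K$ denotes constants independent of $N,T,m$. The symbols $O$ and $\asymp$ hide such constants, while $\tilde O$ and $\lesssim$ also hide fixed powers of $\log N$. An event holds *with overwhelming probability* if its complement has probability $O(N^{-A})$ for every $A$, uniformly in $T$ and $m$.

**The scales.** Put
$$\varepsilon=\max(|t-2|,N^{-1/2}),\qquad \bar x=\varphi(2+\varepsilon/2-t),\qquad \omega=\sqrt{\chi/N}.$$

**Lemma 3.** *We have*
$$\varepsilon\le KN^{-2/5},\qquad K^{-1}N^{-2/5}\le\omega\le KN^{-1/5},\qquad \bar x\le KN\varepsilon,\qquad \bar x^2\varepsilon^{3/2}\asymp\chi.$$
*In particular $\bar x^2\le KN^{3/4}\chi$.*

*Proof.* For $v\ge0$, $\varphi(v)\asymp N(v+N^{-1/2})$. For $v<0$, $\varphi(v)\asymp(|v|+N^{-1/2})^{-1}$ and $\varphi(v)\le T/|v|$.

If $t\le2$, then (2.1) gives $N\int(\lambda-t)_+d\rho\le K$, so $2-t\le KN^{-2/5}$. Integration gives $\bar x\asymp N\varepsilon$ and $\chi\asymp N^2\varepsilon^{7/2}$.

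If $t>2$, then $1\le T\int(t-\lambda)^{-1}d\rho=T(t-\sqrt{t^2-4})/2$. This forces $T>1$ and $t-2\le(T-1)^2\le N^{-2/5}$. Here $\bar x\asymp1/\varepsilon$ and $\chi\asymp\varepsilon^{-1/2}$. The claims follow in both cases. ∎

**The eigenvalues.** We use the local semicircle law [16]. It applies to all symmetric matrices with independent centred entries, off-diagonal variance $1/N$, and uniformly bounded moments of $\sqrt NH_{ij}$. It gives, with overwhelming probability:

1. $\|H\|\le2+N^{-3/5}$.
2. The number of eigenvalues in any interval $I$ is within $N^{1/100}$ of $N\rho(I)$.
3. $\operatorname{Im}\big((H-2-\mathrm is)^{-1}\big)_{jj}\le K\sqrt s$ for all $j$ and $N^{-1/2}\le s\le10$.

Let $S=2+\varepsilon-H$ and $P_s=\mathbf 1(S\le s)$. Since $L_0\ge S-2\varepsilon$, for $s\ge4\varepsilon$ we get
$$\operatorname{rank}P_s\le KNs^{3/2},\qquad \|(1-P_s)X_0\|\le\frac{2T}s,\qquad \|X_0\|\le\bar x,\qquad \|L_0\|\le5.\tag{3.1}$$

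By item 2, the trace of a function of $H$ differs from its semicircle value by at most $N^{1/100}$ times the total variation of the function on $[-2-\varepsilon/2,2+\varepsilon/2]$. For $\varphi$, $\varphi^2$ and $\psi$, evaluated at $\lambda-t$, these variations are at most $\bar x$, $\bar x^2$ and $K(\log N+\varepsilon\bar x)\le K\sqrt\chi$. Therefore
$$\langle X_0\rangle=1+O(N^{-1/20}\omega),\quad \|Y_0\|_2^2=\omega^2\big(1+O(N^{-1/20})\big),\quad F_0=Nf+O(N^{-1/20}\chi).\tag{3.2}$$
Item 3 gives $(P_s)_{jj}\le Ks^{3/2}$. Summing over dyadic $s$,
$$\max_j(X_0)_{jj}\le K(\bar x\varepsilon^{3/2}+1)\le K.\tag{3.3}$$

We now fix
$$\eta=N^{-1/10^4},\qquad \theta=\eta^8,\qquad P=P_\theta,\qquad Q=1-P,\qquad P'=P_{N^{-1/5}}.$$
The inequality $N^{-1/20}\theta^{-10}\le\eta^2$ will be used without comment. From (3.1), item 2 and $\int(2-\lambda)^{-1}d\rho=1$ we obtain
$$\|g\|\le2/\theta,\qquad \langle g\rangle=1+O(\sqrt\theta),\qquad q:=\operatorname{tr}PY_0=1-T+O(\sqrt\theta).\tag{3.4}$$
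A dyadic sum in (3.1) also gives
$$\|(1-P')Y_0\|_2\le KN^{-9/20}\le KN^{-1/20}\omega.\tag{3.5}$$

**The eigenvectors.** In the rest of this section $H$ is a GOE matrix. We condition on eigenvalues satisfying items 1 and 2. The matrix $O$ of eigenvectors may be taken Haar distributed on $SO(N)$. Call a matrix *fixed* if its entries in the eigenbasis do not depend on $O$.

Let $\mathcal S$ be the set of numbers $2^{-j}\theta$ lying in $[4\varepsilon,\theta]$. Let $\mathcal B$ be the class of matrices
$$B=PY_0+\sum_{s\in\mathcal S}M'_s,$$
where $M'_s=P_sM'_sP_s$ is symmetric, has rank at most $\lceil1/(\eta^2s)\rceil$, and satisfies $\|M'_s\|_2\le5\omega$. Finally put
$$w=\omega\log^4N,\qquad h(x)=\max_{|v|\le w}\Big(vx-\frac{v^2}\kappa\Big),\qquad d_i=\frac\kappa2\big((P'X_0)_{ii}-\langle P'X_0\rangle\big).$$
The function $h$ is $w$-Lipschitz and satisfies $0\le h(x)\le\kappa x^2/4$. The upper bound is attained for $|x|\le2w/\kappa$.

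**Lemma 4.** *The following hold with overwhelming probability. In (b) and (c) they hold simultaneously for all diagonal $y,y'$ with $\|y\|,\|y'\|\le1$ and $\langle y\rangle=0$.*

*(a) For any given function $A$ of $H$, $\ \max_i|A_{ii}-\langle A\rangle|\le(\log N)^2\|A\|_2/N$.*

*(b) For all $s\in\mathcal S$ and all symmetric $M=P_sMP_s$,*
$$|\operatorname{tr}yM|+\theta\,\big|\operatorname{tr}(ygyM)-\langle g\rangle\langle y^2\rangle\operatorname{tr}M\big|\lesssim\|M\|_2+s^{3/4}\|M\|_1.$$

*(c) For $A=PY_0$ and $A=g/N$,*
$$\big|\operatorname{tr}(y'gyA)-\langle g\rangle\langle yy'\rangle\operatorname{tr}A\big|\lesssim\|A\|_2/\theta.$$

*(d) For all $B\in\mathcal B$,*
$$\frac1N\sum_ih(NB_{ii}-\operatorname{tr}B)=\frac\kappa2\|B\|_2^2+\tilde O(\eta\omega^2).$$

*(e) $\max_i|(PX_0)^{1/2}d\,g\,e_i|\lesssim N^{-1/20}/\theta$, where $e_i$ are the coordinate vectors.*

*Proof.* An $\ell$-Lipschitz function on $(SO(N),\|\cdot\|_2)$ deviates from its mean by more than $\ell x$ with probability at most $2e^{-Nx^2/K}$ [17]. Consider a family of such functions indexed by $p$ bounded real parameters, with Lipschitz constant at most $N^K$ in the parameters. A net of cardinality $N^{Kp}$ shows that, with overwhelming probability, all deviations in the family are at most
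$$\ell\sqrt{p/N}\,\log N+N^{-10}.\tag{3.6}$$

We first compute means. For fixed symmetric $A$ and $A'$, the entry $A_{ii}$ is a quadratic form in a uniform unit vector. Hence, for $r\ge2$,
$$\operatorname{Cov}(A_{ii},A'_{ii})=\frac{2(\langle AA'\rangle-\langle A\rangle\langle A'\rangle)}{N+2},\qquad \|A_{ii}-\langle A\rangle\|_{L^r}\le\frac{Kr\|A\|_2}N.\tag{3.7}$$
For the second bound, multiply the unit vector by an independent Gaussian radius and use the moment bound for Gaussian quadratic forms. This proves (a).

By symmetry, $\mathbb E\,g_{ij}A_{ij}$ takes one value $\beta_0$ for $i=j$ and one value $\beta_1$ for $i\ne j$. They satisfy $\beta_0+(N-1)\beta_1=\langle gA\rangle$, and (3.7) determines $\beta_0$. Since $\langle y\rangle=0$,
$$\mathbb E\operatorname{tr}(y'gyA)=N(\beta_0-\beta_1)\langle yy'\rangle=\langle g\rangle\langle yy'\rangle\operatorname{tr}A+O\Big(\frac{\|A\|_1}{N\theta}\Big).$$
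Also $\mathbb E\operatorname{tr}yA=0$. As functions of $O$, these two traces have Lipschitz constants $K\|A\|_2/\theta$ and $2\|A\|_2$. Now (3.6) with $p=2N$ gives (c).

For (b), first let $M$ be a projector of rank $r$. There are $p\le N+KrNs^{3/2}$ parameters, so (3.6) bounds the left side by $\tilde O(\sqrt r+rs^{3/4})$. A positive semidefinite $M$ with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ is a combination of projectors of rank $r$ with coefficients $\mu_r-\mu_{r+1}$. These satisfy
$$\sum_r(\mu_r-\mu_{r+1})\sqrt r\le\sum_r\frac{\mu_r}{\sqrt r}\lesssim\|M\|_2,\qquad \sum_r(\mu_r-\mu_{r+1})r=\|M\|_1.$$
Splitting a general $M$ into positive and negative parts proves (b).

For (d), note that $\|B\|_2\le K\omega\log N$ and $(\operatorname{tr}B)^2\le KN\theta^{3/2}\|B\|_2^2$. By the moment bound in (3.7), replacing $h(x)$ with $\kappa x^2/4$ changes the mean by $O(N^{-10})$. The mean is therefore $\frac\kappa2\|B\|_2^2(1+O(\theta^{3/2}))+O(N^{-10})$. Applying Cauchy–Schwarz row by row shows that the Lipschitz constant in $O$ is at most $2w\|B\|_2\lesssim\omega^2$. The number of parameters is at most
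$$K\sum_{s\in\mathcal S}\frac{Ns^{3/2}}{\eta^2s}\le KN\eta^{-2}\sqrt\theta=KN\eta^2.$$
So (3.6) gives (d).

For (e), the part in the range of $P-P'$ has norm at most $KN^{1/10}\|d\|/\theta$ by (3.1). This is small enough, because (a) gives $\|d\|\lesssim\omega$.

For the remaining part, condition on the eigenvectors $u_a$ in the range of $P'$. They determine $d$, and the other eigenvectors are Haar distributed in the orthogonal complement. Concentration there gives
$$u_a^{\mathsf T}d\,g\,e_i=\bar g\,u_a^{\mathsf T}d(1-P')e_i+\tilde O\Big(\frac{\omega}{\theta\sqrt N}\Big),\qquad \bar g=\frac{\operatorname{tr}g}{N-\operatorname{rank}P'}\le2.$$
Since $\operatorname{tr}X_0\le2N$, the errors contribute $\tilde O(\omega/\theta)$ to the norm. By (a), $(P'X_0)_{ii}\le2$ and $P'_{ii}\lesssim N^{-3/10}$. The main terms thus contribute at most
$$2|d_i|(P'X_0)_{ii}^{1/2}+2\bar x^{1/2}\|d\|(P'_{ii})^{1/2}\lesssim\omega+N^{3/10-1/5-3/20}\lesssim N^{-1/20}.\qquad∎$$

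## 4. Large N

**Theorem.** *Fix $T_0\in(0,1)$ and $\delta>0$, and let $T_0\le T\le1+N^{-1/5}$. Assume one of the following:*

*(A) $H$ is as in Sect. 2 (in particular, its off-diagonal third moments vanish) and $N\le m\le\infty$;*

*(B) $H$ is a GOE matrix and $N^{1+\delta}/\chi\le m\le\infty$.*

*Then there is $c=c(\delta)>0$ such that, with overwhelming probability,*
$$\|C-\varphi(H-t)\|_2\le N^{-c}\|\varphi(H-t)\|_2,\qquad |\chi_{SG}-\chi|\le N^{-c}\chi,\qquad |F_m-Nf|\le N^{-c}\chi.\tag{4.1}$$

By (3.2), the second estimate follows from the first after decreasing $c$. We start with (B), working on the event of Lemma 4.

**The Gaussian ensemble.**

*Step 1: expansion of (2.4).* Let $y$ be traceless and diagonal, with $\|y\|\le2w$. On the range of $Q$ we have $L_0\ge\theta/2$. So Lemma 2 applies, and $\|g_y-g\|\lesssim\omega/\theta^2$. By Lemma 4(a,c),
$$\frac1N\log\det(1+g^{1/2}yg^{1/2})=\langle gy\rangle-\frac12\langle gygy\rangle+\tilde O\Big(\frac{\omega^3}{\theta^3}\Big)=-\frac12\langle g\rangle^2\langle y^2\rangle+\tilde O(\eta\omega^2).$$
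Here we used $|\langle gy\rangle|\lesssim\omega/(\theta\sqrt N)$ and $N^{-1/2}\le KN^{-1/10}\omega$. Lemma 4(c) also gives
$$\operatorname{tr}(ygyPY_0)=q\langle g\rangle\langle y^2\rangle+\tilde O(\omega^3/\theta).$$
By (3.4),
$$q\langle g\rangle+\frac T2\langle g\rangle^2=1-\frac T2+O(\sqrt\theta)=\frac1\kappa+O(\sqrt\theta).\tag{4.2}$$
This identity is the origin of $\kappa$. For every $X\in\mathcal E$ we conclude that
$$\mathcal D(X|L_0)=\mathcal D(X|L_y)+\operatorname{tr}(yPYP)-\frac{\langle y^2\rangle}\kappa-\operatorname{tr}\big(ygyP(Y-Y_0)P\big)+\tilde O(\eta\omega^2).\tag{4.3}$$

*Step 2: a trial matrix.* We construct $\tilde X\in\mathcal E$ with
$$\|\tilde Y\|_2\le2\omega,\qquad \Psi(\tilde X)\ge-\tilde O(\eta\omega^2).\tag{4.4}$$
Take $y=d$ in (2.3). Let $a_i$ and $b_i$ be the rows of $(PX_0)^{1/2}$ and of $g_dd(PX_0)^{1/2}$. Then
$$(X_d)_{ii}=(X_0)_{ii}-\big(2q\langle g\rangle+T\langle g\rangle^2\big)d_i+r_i,$$
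where
$$r_i=-2\big(a_i\cdot b_i-q\langle g\rangle d_i\big)+|b_i|^2+T\big((g_d-g)_{ii}+\langle g\rangle^2d_i\big).$$
By Lemma 4(a), (3.2) and (3.5),
$$(X_0)_{ii}=1+\frac{2d_i}\kappa+\tilde O(N^{-1/20}\omega).$$
In particular $|a_i|^2\le2$. By (4.2), the terms linear in $d_i$ cancel up to $\tilde O(\sqrt\theta\,\omega)$.

We bound $r$ in two norms. Lemma 4(e) and $\|g_d-g\|\,\|d\|\,\bar x^{1/2}\lesssim N^{-1/10}\theta^{-2}$ give $|b_i|\lesssim N^{-1/20}\theta^{-2}$. Hence $\|r\|\lesssim N^{-1/20}\theta^{-2}$.

Next, replace $g_d$ by $g$ in $a_i\cdot b_i$, drop $|b_i|^2$, and replace $g_d-g$ by $-gdg$. The sum of the absolute diagonal entries of a matrix is at most its trace norm. So these changes cost $\tilde O(\omega^2\theta^{-3})$ in $\langle|r|\rangle$. Apply Lemma 4(c) to the two remaining terms, with $y'$ equal to their signs. This yields $\langle|r|\rangle\lesssim\omega^2\theta^{-3}$, and therefore
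$$\langle r^2\rangle\le\|r\|\langle|r|\rangle\lesssim\eta^2\omega^2.$$

Define the diagonal matrix $\gamma$ by $1+\gamma_i=(X_d)_{ii}^{-1/2}$. We have shown that $\|\gamma\|=o(1)$ and $\langle\gamma^2\rangle\lesssim\eta^2\omega^2$. Put $\tilde X=(1+\gamma)X_d(1+\gamma)\in\mathcal E$. Formula (2.3) gives $\|\tilde Y\|_2\le(1+o(1))\omega$. Since $L_dX_d=T$ and $\|L_d\|\le6$,
$$\mathcal D(\tilde X|L_d)=\langle L_d\gamma X_d\gamma\rangle+2T\langle\gamma-\log(1+\gamma)\rangle\le K\langle\gamma^2\rangle.$$
Moreover
$$\|P\tilde YP-PY_0\|_1\le\|\tilde Y-Y_d\|_1\le K\|\gamma Y_d^{1/2}\|_2\lesssim\eta\omega.\tag{4.5}$$

Let $z_i=(PX_0)_{ii}-\langle PX_0\rangle$. By Lemma 4(a) and (3.5), $z_i=2d_i/\kappa+\tilde O(N^{-1/20}\omega)$ and $|z_i|\le2w/\kappa$. Use (4.3), (4.5), and Lemma 4(d) with $B=PY_0$. They give
$$\mathcal D(\tilde X|L_0)=\langle dz\rangle-\frac{\langle d^2\rangle}\kappa+\tilde O(\eta\omega^2)=\frac\kappa4\langle z^2\rangle+\tilde O(\eta\omega^2)=\frac\kappa2\omega^2+\tilde O(\eta\omega^2).$$
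Also $\operatorname{tr}Y_0\tilde Y\ge\operatorname{tr}PY_0\tilde Y=\omega^2+\tilde O(\eta\omega^2)$ by (4.5). Inserting both estimates in (2.2) proves (4.4).

*Step 3: the converse bound.* We claim that every $X\in\mathcal E$ with $\Psi(X)\ge-\omega^2$ satisfies
$$\Psi(X)\le-\frac\kappa2\|Y-Y_0\|_2^2+\tilde O(\eta\omega^2).\tag{4.6}$$

Assume first that $\|Y\|_2\le3\omega$. Then (2.2) gives $\mathcal D(X|L_0)\le15\omega^2$. Let $R=(X_0^{-1/2}XX_0^{-1/2})^{1/2}$. The inequality $(\sqrt x-1)^2\le x-1-\log x$ shows that $\|R-1\|_2^2\le15N\omega^2/T$. Now factorize
$$M:=Y-Y_0=\big[Y_0^{1/2}(R+1)\big]\big[(R-1)Y_0^{1/2}\big].$$
Since $Y_0^{1/2}R^2Y_0^{1/2}=Y$, the first factor has Hilbert–Schmidt norm at most $3$ and operator norm at most $3\sqrt\omega$. With (3.1) we obtain
$$\|M(1-P_s)\|_1\le\frac{K\omega}{\sqrt s}\quad(s\ge4\varepsilon),\qquad \|MQ\|_2\le\frac{K\omega^{3/2}}{\sqrt\theta}.\tag{4.7}$$

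Let $s_0=\min\mathcal S$ and write $PMP=\sum_{s\in\mathcal S}M_s$, where
$$M_{s_0}=P_{s_0}MP_{s_0},\qquad M_s=P_sMP_s-P_{s/2}MP_{s/2}\quad(s>s_0).$$
Every piece satisfies
$$\|M_s\|_2\le5\omega,\qquad \|M_s\|_1\le K\omega/\sqrt s.$$
For $s>s_0$ the second bound follows from (4.7). For $s_0$ it follows from $\operatorname{rank}P_{s_0}\le KN\varepsilon^{3/2}\le K/s_0$.

By (3.2) and (4.7), $|\operatorname{tr}PM|\le K\omega/\sqrt\theta$. Summing Lemma 4(b) over the pieces therefore gives
$$|\operatorname{tr}(ygyPMP)|\lesssim\omega^3/\theta\tag{4.8}$$
for every $y$ allowed in Step 1.

Let $M'_s$ retain the $\lceil1/(\eta^2s)\rceil$ eigenvalues of $M_s$ of largest modulus. Then
$$\|M_s-M'_s\|_2^2\le\eta^2s\|M_s\|_1^2\le K\eta^2\omega^2.$$
The matrix $B=PY_0+\sum_sM'_s$ belongs to $\mathcal B$. By (3.5) and (4.7), $\|Y-B\|_2\lesssim\eta\omega$. By Lemma 4(b),
$$|\operatorname{tr}y(PYP-B)|\lesssim\omega(\eta\omega+\theta^{1/4}\omega)\lesssim\eta\omega^2.\tag{4.9}$$

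Let $v_i$ attain the maximum defining $h(NB_{ii}-\operatorname{tr}B)$, and choose $y=v-\langle v\rangle$. The numbers $NB_{ii}-\operatorname{tr}B$ have zero sum, and $\langle y^2\rangle\le\langle v^2\rangle$. Hence Lemma 4(d) gives
$$\operatorname{tr}yB-\frac{\langle y^2\rangle}\kappa\ge\frac1N\sum_ih(NB_{ii}-\operatorname{tr}B)=\frac\kappa2\|Y\|_2^2+\tilde O(\eta\omega^2).$$
Insert this, (4.8) and (4.9) into (4.3), and discard $\mathcal D(X|L_y)\ge0$. We find
$$\mathcal D(X|L_0)\ge\frac\kappa2\|Y\|_2^2-\tilde O(\eta\omega^2).$$
With (2.2), this is (4.6).

It remains to exclude $\|Y\|_2>3\omega$. In that case the segment from $\tilde X$ to $X$ contains a point $X'$ with $\|Y'\|_2=3\omega$. Concavity gives $\Psi(X')\ge-\omega^2$. But (4.6) at $X'$ gives $\Psi(X')\le-(2\kappa-o(1))\omega^2$, a contradiction.

*Step 4.* By (4.4) and (4.6), $\Psi(X_*)=\tilde O(\eta\omega^2)$ and $\|Y_*-Y_0\|_2^2\lesssim\eta\omega^2$. With (3.2), this proves (4.1) for $m=\infty$.

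For finite $m$, assumption (B) says $1/m\le N^{-\delta}\omega^2$. Lemma 1 gives $|F_m-F_\infty|\le KN^{-\delta}\chi$ and $\Psi(C')\ge-\tilde O((\eta+N^{-\delta})\omega^2)$. Apply (4.6) to $C'$, and use $\|C-C'\|_2\le K\|C'\|_2/m$. This proves case (B).

**Other probability distributions.** At positive temperature, one entry of $H$ has a bounded relative effect on the maximizer. The next lemma expresses this in a form related to the self-concordance of $\log\det$ [18].

**Lemma 5.** *Let $\kappa'\ge0$, and let $A$ and $E$ be real symmetric. Consider*
$$\operatorname{tr}(A+\zeta E)X+T\log\det X-\frac{\kappa'}{2N}\operatorname{tr}X^2$$
*on the positive definite part of an affine space of symmetric matrices. Suppose that $X$ is its maximizer at $\zeta=0$, and that $\|X^{1/2}EX^{1/2}\|_2\le a$. Then for real $|\zeta|<T/(6a)$ the maximizer is $X^{1/2}(1+R(\zeta))X^{1/2}$. The function $R$ is holomorphic on the complex disc of that radius, and $\|R(\zeta)\|_2\le1/4$ there.*

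*Proof.* Let $\Pi$ be the orthogonal projection onto the linear space of admissible $R$. Let $\mathcal K$ be the positive semidefinite operator $R\mapsto\kappa'XRX/N$. Using stationarity at $\zeta=0$, the stationarity equation becomes
$$R=(T+\Pi\mathcal K\Pi)^{-1}\Pi\big[\zeta X^{1/2}EX^{1/2}+TR^2(1+R)^{-1}\big].$$
The operator in front of the bracket has norm at most $1/T$. On the complex ball $\|R\|_2\le1/4$, the function $R^2(1+R)^{-1}$ has norm at most $1/12$ and Lipschitz constant at most $7/9$. So the right side is a contraction of this ball. Its fixed point is holomorphic in $\zeta$. For real $\zeta$ it is real, and it gives the maximizer by concavity. ∎

We now replace the GOE entries one at a time, comparing moments multiplicatively as in [19]. Put $c_1=10^{-5}$ and
$$\Delta(H)=\frac{\operatorname{tr}(X_*-X_0)^2}{N\chi}+\frac{(F_\infty-Nf)^2}{\chi^2}+N^{-c_1}.$$
Always $\Delta\le N^K(1+\|H\|)^K$. Thus the complement of an event of overwhelming probability contributes $O(N^{-A})$ to any moment of $\Delta$, for every $A$. By Step 4, the GOE satisfies $\mathbb E\Delta^p\le K_pN^{-c_1p}$ for each positive integer $p$.

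Write an intermediate matrix as $H^\circ+\zeta E$. Here $\zeta$ is the entry being replaced, $E=e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}$, and $H^\circ$ is independent of $\zeta$. Let $\mathcal G$ be the event that, at $H^\circ$,
$$\max_l(X_0)_{ll}\le K,\qquad \|X_0\|^2\le KN^{3/4}\chi.$$
By (3.1) and (3.3), these bounds hold with overwhelming probability at $H^\circ+\zeta E$. The matrix $X_0$ is the unconstrained maximizer in Lemma 5 with $A=H-t$ and $\kappa'=\kappa$. Removing an entry of size at most $N^{-1/4}$ therefore increases $X_0$ by at most a factor $5/4$ in the positive semidefinite order. So $\mathcal G$ has overwhelming probability.

On $\mathcal G$, apply Lemma 5 at $H^\circ$ to $X_0$ with $a=2K$, and to $X_*$ with $a=2$ and $\kappa'=0$. On a complex disc of constant radius,
$$\|X_0(\zeta)-X_0\|_2\le\|X_0\|,\qquad \|X_*(\zeta)-X_*\|_2\le\|X_*\|\le\|X_0\|+\|X_*-X_0\|_2.$$
The derivative $\partial_\zeta F_\infty=\operatorname{tr}EX_*(\zeta)$ is bounded by $3$ on this disc. Consequently $\Delta(H^\circ+\zeta E)$ extends holomorphically to the disc, with modulus at most $K\Delta(H^\circ)$.

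Let $\alpha_j$ be the Taylor coefficients of its $p$-th power, so that $\alpha_0=\Delta(H^\circ)^p$. Cauchy's estimates give $|\alpha_j|\le K_p\alpha_0$ for $j\le3$. For $|\zeta|\le N^{-1/4}$ they also bound the remainder by $K_p\alpha_0|\zeta|^4$. For either law of $\zeta$ we obtain
$$\mathbb E\Delta^p=\sum_{j=0}^3\mathbb E[\mathbf 1_{\mathcal G}\alpha_j]\,\mathbb E\zeta^j+O(N^{-2})\,\mathbb E[\mathbf 1_{\mathcal G}\alpha_0]+O(N^{-A}).$$
The sum is the same for the two laws and equals $(1+o(1))\mathbb E[\mathbf 1_{\mathcal G}\alpha_0]$. Hence one exchange multiplies $\mathbb E\Delta^p$ by at most $1+K_pN^{-2}$, up to an additive $O(N^{-A})$.

For a diagonal entry we take $E=e_ie_i^{\mathsf T}$ and expand to first order. The factor is then $1+K_pN^{-1}$. The product of all the factors is bounded, so $\mathbb E\Delta^p\le K_pN^{-c_1p}$ for the final matrix too. By Markov's inequality, $\Delta\le N^{-c_1/2}$ with overwhelming probability. This proves (A) for $m=\infty$.

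Now let $N\le m<\infty$. Since $H+TX_*^{-1}$ is diagonal, Lemma 1 gives
$$N\mathcal D(C'|TX_*^{-1})=\mathcal F(X_*)-\mathcal F(C')\le K.$$
The eigenvalues $x$ of $X_*^{-1/2}C'X_*^{-1/2}$ thus satisfy $\sum(\sqrt x-1)^2\le K$, and hence $\sum(x-1)^2\le K$. Therefore
$$\|C'-X_*\|_2\le K\|X_*\|\le K\big(\bar x+\|X_*-X_0\|_2\big)\le KN^{-c_1/4}\sqrt{N\chi}.$$
Also $\|C-C'\|_2\le K\|C'\|_2/m$ and $|F_m-F_\infty|\le K$. The Theorem follows. ∎

**The condensed phase.** Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $C$. All limits below are in probability.

**Corollary 1.** *Fix $0<T<1$ and let $k=k(T)$ be given by (1.3). Assume (A), or that $H$ is a GOE matrix and $m\ge N^{2/5+\delta}$. Then for every fixed $v>0$,*
$$\frac kN\,x_{\lceil vk\rceil}\to\frac52(1-T)(1-v^{2/3})_+,\qquad \frac1N\sum_{a\le k}x_a\to1-T,\qquad \frac kN\,\chi_{SG}\to\frac{10}7(1-T)^2.$$

*Proof.* We have $\varphi(v)=Nv_+/\kappa+\varphi(-|v|)$. Away from $\lambda=2$, the function $\varphi(-|\lambda-t|)$ converges uniformly to $T/(2-\lambda)$. Its integral over $2-\lambda\le b$ is $O(\sqrt b+\sqrt\varepsilon\log N)$. Its total integral therefore tends to $T$, and (2.1) gives
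$$\frac N\kappa\cdot\frac4{15\pi}(2-t)^{5/2}\to1-T.$$
Equivalently, $k\sim\frac2{3\pi}N(2-t)^{3/2}$ and $(2-t)/\kappa\sim5(1-T)/(2k)$. Since $\int\varphi(-|\lambda-t|)^2d\rho\le K\sqrt N$,
$$\chi\sim\frac{N^2}{\kappa^2}\cdot\frac{16}{105\pi}(2-t)^{7/2}\sim\frac{10}7(1-T)^2\frac Nk.$$
Thus $\chi\asymp N^{3/5}$ and the Theorem applies.

The eigenvalue of $H$ with index $\lceil vk\rceil$, counted from the top, is $2-(2-t)(v^{2/3}+o(1))$. So the three limits hold for $X_0$. By (4.1) and the Hoffman–Wielandt inequality, the ordered eigenvalues of $C$ and $X_0$ have squared Euclidean distance $o(N^2/k)$. The first limit follows because both sequences are monotone and the profile is continuous. The second follows by Cauchy–Schwarz, and the third is contained in (4.1). ∎

**The critical window.** Define
$$\xi(v)=\frac{\sqrt{v^2+8}-v}4,\qquad J(u)=\frac1\pi\int_0^\infty\sqrt x\,\Big(\frac1x-\xi(x+u)\Big)dx.$$
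The function $J$ is continuous and strictly increasing. By monotone convergence it maps $\mathbb R$ onto $\mathbb R$.

**Corollary 2.** *Fix $\tau\in\mathbb R$, let $T=1+\tau N^{-1/4}$, and put $u=J^{-1}(\tau)$. Assume (A), or that $H$ is a GOE matrix and $m\ge N^{3/4+\delta}$. Then for every fixed $v>0$,*
$$\frac{\chi_{SG}}{N^{1/4}}\to\frac1\pi\int_0^\infty\sqrt x\;\xi(x+u)^2dx,\qquad \frac{x_{\lceil vN^{1/4}\rceil}}{\sqrt N}\to\xi\big(u+(3\pi v/2)^{2/3}\big).$$
*For $m=\infty$ and fixed $\ell>0$, the matrix $D-H$ of (1.1) satisfies*
$$N^{-1/4}\,\#\{\text{eigenvalues of }D-H\text{ below }\ell N^{-1/2}\}\to\frac2{3\pi}\Big(\ell-\frac2\ell-u\Big)_+^{3/2}.\tag{4.10}$$

*Proof.* Fix $u'\in\mathbb R$, and put $t'=2+u'N^{-1/2}$ and $\lambda=2-xN^{-1/2}$. Then $\varphi(\lambda-t')=\sqrt N\,\xi_N(x+u')$, where $\xi_N(v)$ is the positive root of $T/\xi_N-\kappa\xi_N=v$. Since $T\to1$ and $\kappa\to2$, we have $\xi_N\to\xi$. Moreover
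$$|T/x-\xi_N(x+u')|\le K\min(x^{-1},x^{-2}),\qquad d\rho=N^{-3/4}\frac{\sqrt x}\pi\sqrt{1-\frac x{4\sqrt N}}\;dx.$$
Using $\int(2-\lambda)^{-1}d\rho=1$ and dominated convergence,
$$N^{1/4}\Big(T-\int\varphi(\lambda-t')\,d\rho\Big)\to J(u').$$
The left side increases with $t'$ and equals $\tau$ at $t'=t$. Hence $\sqrt N(t-2)\to u$.

The same substitution gives the stated limit for $\chi/N^{1/4}$, so the Theorem applies. The eigenvalue profile follows as in Corollary 1. Finally, $D-H=TC^{-1}$ and $1/\xi(v)-2\xi(v)=v$, which gives (4.10). ∎

A constant diagonal would give a shifted semicircle edge, proportional to $(\ell-u)_+^{3/2}$. The term $2/\ell$ in (4.10) is the effect of the self-consistent diagonal.

## 5. Conclusion

For the self-consistent Laplacian (1.1), the dependence of the diagonal on $H$ adds one term, $\kappa X/N$, to the equation of the spherical model. This term spreads the condensate over $k(T)\asymp N^{2/5}$ modes. It also produces a critical window of width $N^{-1/4}$, in which about $N^{1/4}$ modes take part and the susceptibility is self-averaging.

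Three questions remain open here. The exchange argument needs a vanishing third moment. The Hilbert–Schmidt estimate does not determine the very largest eigenvalues of $C$ individually, which is why $v>0$ in the corollaries. Finally, we do not claim that the lower bounds on $m$ are optimal, and the crossover to a fixed number of components is not treated.
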